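\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\He}{\mathrm{He}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Learning of Multi-Index Models under Structured Data:\\ How Covariance Removes Leaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With isotropic Gaussian inputs, efficiently learning a multi-index model takes about $d^{(k^*\vee2)/2}$ samples, where $k^*$ is the largest \emph{generative leap} of the link. We determine the corresponding quantity for an arbitrary known covariance. It is given by a variational formula that involves only the link and the way the target is spread over the spectrum. One polynomial-time algorithm attains the formula up to polylogarithmic factors on every instance. Under arbitrarily small constant noise, we prove a matching low-degree lower bound for estimation. Evaluating the formula reveals two effects specific to multi-index models. First, one spike in generic position helps all directions at once: if its overlap with the target is $m$, the complexity is $d\min\{\sqrt d,m^{-2}\}^{(k^*-2)_+}$, which is linear in $d$ for every link when $m\asymp1$. Second, generic correlations among the relevant features remove every leap but the first, even when the covariance is well conditioned and has no spike.
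\end{abstract}

\section{Introduction}

Feature learning means finding the few directions of a high-dimensional input on which the label depends. Its standard test case is the multi-index model, where the label depends on $x\in\R^d$ through $r=O(1)$ linear forms. For isotropic Gaussian inputs the cost of this task is understood. The directions are found in stages. A stage that needs Hermite moments of order $k$, called a leap of order $k$, costs about $d^{(k\vee2)/2}$ samples. The largest leap $k^*$ therefore sets the sample complexity of efficient algorithms \cite{ABM23,DPLB24,DLB25}.

Real inputs are not isotropic, and their covariance carries information about the target. Mousavi-Hosseini, Wu, Suzuki and Erdogdu \cite{MWSE23} showed that for $r=1$ a covariance spike aligned with the target lowers the sample complexity of gradient flow. They left open how covariance structure interacts with the leaps of a multi-index model, and which lower bounds hold under it. We answer the first question. We answer the second in the low-degree framework, in place of the query framework they proposed.

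\subsection{Contributions: learning multi-index models under general covariance}

\begin{enumerate}
\item We define a complexity $n^*$ for every link, covariance and target (Definition~\ref{def:n}). A polynomial-time algorithm recovers the index space from $\tilde O(n^*)$ samples without knowing how the target is aligned with the covariance (Theorem~\ref{thm:up}).

\item Under arbitrarily small constant noise, estimators of degree $D$ fail below $n^*/\mathrm{poly}(D,\log d)$ samples (Theorem~\ref{thm:low}). The bound holds for each alignment profile separately, and it concerns estimation itself.

\item For a spiked covariance in generic position we compute the whole phase diagram (Theorem~\ref{thm:spike}). A spike is useless below overlap $d^{-1/4}$. At constant overlap, one spike makes all $r$ directions of \emph{every} link learnable from $\tilde O(d)$ samples.

\item If the $r\times r$ covariance of the relevant features is generic, then $k^*$ is replaced by the \emph{first} leap $k_0$ (Theorem~\ref{thm:bulk}). For example, $y=e^{\zeta_1}\mathrm{sign}(\zeta_2\cdots\zeta_r)$, with $r\ge3$, has complexity $d^{(r-1)/2}$ on isotropic data. The same link can have complexity $d$ when the only eigenvalues of the covariance are $1$ and $1.01$, each of multiplicity $d/2$.
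\end{enumerate}

Section~\ref{sec:pre} sets up the model and the algorithm. Section~\ref{sec:main} states the general bounds, and Section~\ref{sec:imp} evaluates them. Section~\ref{sec:tech} explains the ideas, and the appendices contain the proofs.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean, operator or Hilbert space norm, and $\|\cdot\|_F$ for the Frobenius norm. $P_S$ is the orthogonal projection onto $S$, and $P_S^\perp=I-P_S$. The constants $c,C$ and those in $\lesssim,\asymp$ may depend on the link, the noise level $\eta$ and the accuracy $\eps$. They depend on nothing else unless stated. Throughout, $d\ge8$.

\subsection{Further related work}

\textbf{Isotropic index models.} The information exponent \cite{BGJ21}, leap complexity \cite{ABM23} and generative exponent \cite{DPLB24} led to the generative leap of Damian, Lee and Bruna \cite{DLB25}; see also \cite{DIKR25}. Their exponent is the one-band case of our formula. Spherically symmetric inputs are treated in \cite{LM26}. Like these works, our algorithm builds on tensor unfolding \cite{RM14}. Our formula is modeled on the state evolution of message passing, which \cite{TDD25} studies for isotropic data with side information and $n\asymp d$.

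\textbf{Structured inputs.} Beyond \cite{MWSE23}, single-index models with a spike are studied in \cite{BES23,Wan26}. For general covariance, \cite{BQI25} gives an SGD upper bound and a correlational query lower bound, with a gap between them. For multi-index models, mean-field Langevin dynamics adapts to an effective dimension, with a running time bound exponential in it \cite{NOSW24,MWE24}. A speed-up from correlated latent variables was found in a spiked cumulant model in \cite{BG24}, and one from random mean shifts in \cite{CMM25}. In those works the joint law of the latent variables and the label changes. Here that law is fixed, and the gain comes only from the position of the index space relative to the covariance.

\textbf{Low-degree lower bounds.} The low-degree bounds of \cite{DPLB24,DLB25,LM26} are for detection. Detection can be far easier than recovery here, since one can test whether $y$ depends on the spike coordinate. Statistical queries are also unreliable for such questions, because they miss spectral methods \cite{DH21}. We adapt the cumulant method of \cite{SW22}, in the dual form of \cite{SW25}, to the samplewise degree of \cite{BBH21}. We bound the cumulants by iterated integration by parts, an idea from \cite{NP10}.

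\section{Preliminaries: Statistical Model and Learning Procedure}\label{sec:pre}

A \emph{link} is the law $\mathsf P$ of a pair $(\zeta,y)\in\R^r\times\R$ with $\zeta\sim\mathcal N(0,I_r)$. Given a known $\Sigma\succ0$ and an unknown $U\in\R^{d\times r}$ of rank $r$, we observe $n$ independent copies of
\begin{equation}
x\sim\mathcal N(0,\Sigma),\qquad y\sim\mathsf P(\cdot\mid\zeta),\qquad \zeta=(U^\top\Sigma U)^{-1/2}U^\top x .
\end{equation}
For $r=1$ this is the normalization of \cite{MWSE23}. Put $z=\Sigma^{-1/2}x$ and $V=\Sigma^{1/2}U(U^\top\Sigma U)^{-1/2}$, so that $V^\top V=I_r$ and $\zeta=V^\top z$. The goal is to estimate $VV^\top$. What remains after that is a regression in dimension $r$. We assume that no direction is redundant: there is no $h\neq0$ for which $\ip h\zeta$ is independent of $(y,P_{h^\perp}\zeta)$. We assume nothing else about the link.

The \emph{$\eta$-noisy} model, for $\eta\in[0,1)$ and $\rho=1-\eta$, is defined as follows. With probability $\rho$ the label is drawn from $\mathsf P(\cdot\mid\sqrt\rho\,\zeta+\sqrt\eta\,\xi)$, where $\xi\sim\mathcal N(0,I_r)$ is independent. Otherwise it is drawn independently from its marginal.

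Let $\He_k$ be the Hermite tensor of order $k$, and let $Z_k=\E_{\mathsf P}[\He_k(\zeta)\mid y]/\sqrt{k!}$. Let $\cP$ be the family of homogeneous polynomials $p(s)=\E[\phi(y)\ip{Z_k}{s^{\otimes k}}]$ on $\R^r$, with $k\ge1$ and $\phi$ bounded.

\begin{definition}[Leaps]\label{def:leap}
For subspaces $\cH,\cK\subseteq\R^r$, let $k(\cH\mid\cK)$ be the least $j\ge1$ such that $\partial_{h_1}\cdots\partial_{h_j}p(s)\ne0$ for some $p\in\cP$, $h_1,\dots,h_j\in\cH$ and $s\in\cK$. Put $k(S)=k(S^\perp\mid S)$. The first leap is $k_0=k(\{0\})$, and the generative leap is $k^*=\max_{S\ne\R^r}k(S)$.
\end{definition}

Equivalently, $k(S)$ is the least $j\geq1$ with $\E[\He_j(\zeta_{S^\perp})\mid y,\zeta_S]\ne0$. The exponent $k^*$ is finite and agrees with that of \cite{DLB25}; see Appendix~\ref{app:hess}.

\subsection{Spectral bands and the algorithm}

Group the vectors of an eigenbasis of $\Sigma$ into \emph{bands}, so that $\R^d=E_1\oplus\dots\oplus E_B$, with dimensions $d_b$ and projections $P_b$. If $\Sigma$ has few distinct eigenvalues, take its eigenspaces. For an arbitrary $\Sigma$, one can take the eigenvectors with ranks in $[2^{b-1},2^b)$, so that $B\le1+\log_2d$. Our results hold for every choice. The \emph{alignment profile} of the target is
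\[
A_b=V^\top P_bV\in\R^{r\times r},\qquad \textstyle\sum_bA_b=I_r .
\]

Algorithm~\ref{alg} maintains a subspace $W$ of learned features. Each round contracts a moment tensor with random features from $W$, restricts its other modes to bands, and extracts one new feature. To \emph{split} $z$ into $k$ copies, draw independent $\xi_1,\dots,\xi_k\sim\mathcal N(0,I_d)$ and set $z^{(i)}=z/\sqrt k+\xi_i-\frac1k\sum_l\xi_l$. The copies are independent standard Gaussian vectors with sum $\sqrt k\,z$. For fixed $K$, all steps take polynomial time.

\begin{algorithm}[h]
\caption{Band-wise feature learning.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Sigma$, the bands, $r$, $K$, $T$ and $n$ samples. Set $N=\lfloor n/(2T+1)\rfloor$ and $W=\{0\}$.
\FOR{$T$ rounds}
\STATE Draw $k\in[K]$, $j\in[k]$ and $b_1,\dots,b_j\in[B]$ uniformly. Draw $\tau\sim\mathcal N(0,1)$ and independent uniform unit vectors $w_{j+1},\dots,w_k\in W$ (zero if $W=\{0\}$).
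\STATE Let $\hat X_1,\hat X_2$ be the averages, over two fresh batches of $N$ split samples, of
\[
X=\mathbf 1\{y\le\tau\}\prod_{i>j}\ip{w_i}{z^{(i)}}\cdot\big(P_W^\perp P_{b_1}z^{(1)}\big)\big(P_{b_2}z^{(2)}\otimes\dots\otimes P_{b_j}z^{(j)}\big)^\top .
\]
\STATE If $j=1$, add $\hat X_1$ to $W$. If $j\ge2$ and $\hat X_1\hat X_2^\top\neq0$, add its top left singular vector.
\ENDFOR
\STATE On the last batch, let $\hat Y_k(\tau)$ be the average of $\mathbf 1\{y\le\tau\}(P_Wz^{(1)})(P_Wz^{(2)}\otimes\dots\otimes P_Wz^{(k)})^\top$.
\RETURN the projection $\hat\Pi$ onto the top $r$ eigenvectors of $\sum_{k\le K}\E_\tau[\hat Y_k(\tau)\hat Y_k(\tau)^\top]$.
\end{algorithmic}
\end{algorithm}

\section{Main Results: A Formula for the Sample Complexity}\label{sec:main}

\subsection{The formula}

For $a\in\R^r$ and $0\preceq Q\preceq I_r$, define
\begin{equation}
F_k(a;Q)=\E\ip{Z_k}{(aa^\top\otimes Q^{\otimes(k-1)})Z_k},\qquad F(a;Q)=\sum_{k\ge1}k2^{-k}F_k(a;Q).
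\end{equation}
Informally, $F(a;Q)$ is the signal about direction $a$ in one sample, for a learner whose current features have overlap matrix $Q$ with the target.

Let $\cV_b$ be the column space of $P_bV$. A \emph{frame} $(e_c)$ is a union of orthonormal bases of the spaces $\cV_b$, so it has $R\le rB$ vectors. Write $d_c$ for the dimension of the band containing $e_c$, and $a_c=V^\top e_c$. Then $V=\sum_ce_ca_c^\top$ and $A_b=\sum_{e_c\in E_b}a_ca_c^\top$.

\begin{definition}[Structured complexity]\label{def:n}
A \emph{state} consists of a frame, a set $H$ of \emph{hidden} indices, and weights $q_c\in[d_c^{-1/2},1]$ with $q_c=1$ for $c\notin H$. Its hidden mass is $\sum_{c\in H}\|a_c\|^2$, and its overlap matrix is $Q=\sum_cq_ca_ca_c^\top$. For $\eps\in(0,1/4]$, let
\begin{equation}\label{eq:n}
n^*=n^*(\eps)=\sup_{\text{states of hidden mass}\,\ge\,\eps}\ \ \min_{c\in H}\ \frac{d_c\,q_c}{F(a_c;Q)} .
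\end{equation}
We call the inner minimum the \emph{value} of the state.
\end{definition}

This quantity depends on $(\Sigma,U)$ only through the pairs $(d_b,A_b)$.

\subsection{Matching upper and lower bounds}

\begin{theorem}\label{thm:up}
Fix a link, $\eta\in[0,1)$ and $\eps\in(0,1/4]$. There are constants $K,C_0,C$ such that the following holds for every $\Sigma$, every choice of bands and every $U$. If $n\ge n^*(\eps)\,(B\log(nd))^C$, then in the $\eta$-noisy model Algorithm~\ref{alg} with $T=\lceil C_0B^{K+1}\log(nd)\rceil$ satisfies
\[
\|\hat\Pi-VV^\top\|_F^2\le3\eps
\]
with probability at least $0.99$.
\end{theorem}

The algorithm uses the link only through $r$ and upper bounds on $K$ and $C_0$.

An estimator has \emph{degree $D$} if it is a sum of square-integrable matrix-valued functions, each depending on at most $D$ samples. This class contains all polynomials of degree $D$ and allows arbitrary preprocessing of each sample. Let $g$ be Haar distributed on $O(E_1)\times\dots\times O(E_B)$. Then $gV$ is uniform among the targets with the same profile as $V$.

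\begin{theorem}\label{thm:low}
Fix a link, $\eta\in(0,1)$ and $\eps\in(0,1/4]$. There is a constant $C$ such that the following holds for every $\Sigma$, every choice of bands, every $U$ and every $D\ge1$. Let $1\le n\le n^*(\eps)/(DB\log d)^C$, and draw the data from the $\eta$-noisy model with target $gV$. Then every estimator $f$ of degree $D$ satisfies
\[
\E\|f-gVV^\top g^\top\|_F^2\ge\eps .
\]
\end{theorem}

\noindent\textbf{Remark.} The estimator may depend on the link, on $\Sigma$ and on the profile. If the bands are the eigenspaces, then $g$ is a symmetry of $\Sigma$. A rotation-equivariant estimator then has the same risk at every $gV$, so for such estimators the bound holds at the given target $V$ itself.

\section{Implications for Spiked and Correlated Inputs}\label{sec:imp}

In this section $U^\top U=I_r$.

\subsection{One spike helps every direction}

Let $\Sigma\propto I_d+\kappa\theta\theta^\top$ with $\|\theta\|=1$, and take the bands $\R\theta$ and $\theta^\perp$. Write $V^\top\theta=mv$, with $m\in[0,1]$ and $v\in\R^r$ a unit vector.

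\begin{theorem}\label{thm:spike}
For every link there is a nonzero polynomial on $\R^r$ such that the following holds for each unit vector $v$ outside its zero set. If $r\ge2$ or $m^2\le1/2$, then
\[
n^*\asymp d\cdot\min\{\sqrt d,\ m^{-2}\}^{(k^*-2)_+}.
\]
The polynomial is homogeneous, so this covers almost every $v$. The constants may depend on $v$, but not on $m$ or $d$.
\end{theorem}

Take the scaling of \cite{MWSE23}, namely $\|U^\top\theta\|\asymp d^{-\gamma_1}$ and $\kappa\asymp d^{\gamma_2}$. Then
$m^2=\frac{(1+\kappa)\|U^\top\theta\|^2}{1+\kappa\|U^\top\theta\|^2}\asymp d^{-(2\gamma_1-\gamma_2)_+}$. For $r,k^*\ge2$ we obtain
\begin{equation}
n^*\asymp\begin{cases}
d^{k^*/2}&\gamma_2\le2\gamma_1-1/2,\\
d^{1+(k^*-2)(2\gamma_1-\gamma_2)}&2\gamma_1-1/2\le\gamma_2\le2\gamma_1,\\
d&\gamma_2\ge2\gamma_1 .
\end{cases}
\end{equation}
For comparison, with $r=1$, preconditioning and initialization at $\theta$, \cite{MWSE23} obtains $\tilde O(d^{1+(s-1)(2\gamma_1-\gamma_2)_+})$, where $s\ge k^*$ is the information exponent. Genericity cannot be dropped. If $y=\mathrm{sign}(\zeta_1\cdots\zeta_r)$ and $v$ is a coordinate vector, then $n^*\gtrsim d^{(r-1)/2}$ even for $m=1/2$.

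\subsection{Correlated features remove all leaps but the first}

\begin{theorem}\label{thm:bulk}
Fix a link.
\begin{enumerate}
\item[(i)] For almost every $G\succ I_r$ there is $\delta>0$ with the following property. Let $\Sigma\succeq I_d$ be arbitrary, and let $U^\top\Sigma U=G$. Form bands by grouping the eigenvalues of $\Sigma^{-1}$ into the intervals $((b-1)\delta,b\delta]$, discarding empty ones. Then $n^*\lesssim d^{(k_0\vee2)/2}$. This is tight if all $d_b\asymp d$.
\item[(ii)] Fix a profile $A_1,\dots,A_B\succ0$ and $\eps\le\lambda_{\min}(A_1)$, and let all $d_b\asymp d$. Then
\[
n^*\asymp d^{(k_A\vee2)/2},\qquad k_A=\max_{S\ne\R^r}k\big(S^\perp\mid A_1S+\dots+A_BS\big).
\]
\end{enumerate}
The constants may depend on $G$ in (i), on the profile in (ii), and on the constants in $d_b\asymp d$.
\end{theorem}

We always have $k_0\le k_A\le k^*$, and $B=1$ gives $k_A=k^*$. The mechanism is that a learned direction, multiplied by a function of $\Sigma$, becomes correlated with directions not yet learned. It then plays the role of a spike. For $r=1$ we have $k_0=k^*$, so the effect is invisible in single-index models.

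\section{Technical Overview}\label{sec:tech}

Think of $q_c$ as the squared overlap of the learner's features with $e_c$. A gradient step on $n$ samples produces an overlap of about $nF(a_c;Q)/d_c$. The learner is stuck if this is below $q_c$ for every hidden $c$, which gives \eqref{eq:n}. Spectral steps raise the effective starting overlap from $1/d_c$ to $d_c^{-1/2}$.

For the upper bound we do not follow the trajectory, since the order in which directions are learned depends on the instance. Instead, any unfinished subspace $W$ defines a state. By \eqref{eq:n}, some moment tensor in that state is above its noise level. Estimating it either doubles a small overlap or halves a residual. Both events increase a bounded log-determinant potential. A Noetherian argument shows that tensors of bounded order suffice for every link.

For the lower bound we reveal the vectors that are not hidden and place the others on independent spheres. The best degree-$D$ correlation is bounded by cumulants of the likelihood ratio. Integration by parts turns their norms into a recursion on polynomials in the overlaps. In an $\ell^1$ norm weighted by the $q_c$, each step costs $\max_cF(a_c;Q)/(d_cq_c)$, up to powers of $D$, $B$ and $\log d$. This is the ratio in \eqref{eq:n}.

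The results of Section~\ref{sec:imp} rest on a geometric fact. Suppose a learner holds a generic feature, and neither gradients nor Hessians reveal anything new. The Hessians of $\cP$ then share a null space along a subspace through a generic point. Null spaces of Hessians are constant along their own directions, and this forces a redundant direction.

\section{Conclusion}

We characterized the sample complexity of efficiently learning Gaussian multi-index models under a general covariance, in the low-degree sense and up to polylogarithmic factors. The leap hierarchy of the isotropic theory turns out to be fragile: one generic spike of constant overlap removes all leaps, and generic correlations remove all but the first. Several limitations remain.
\begin{itemize}
\item Theorem~\ref{thm:low} covers low-degree estimators and needs $\eta>0$. It is evidence, and not a proof, of hardness for all efficient algorithms.
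\item Algorithm~\ref{alg} uses spectral steps and a known $\Sigma$. We do not show that standard network training attains $n^*$.
\item The rank $r$ and the accuracy $\eps$ are fixed, and the constant $K$ is not explicit.
\end{itemize}

\appendix

\section{Background on Hermite Expansion}

Let $V,V'$ have orthonormal columns, and let $A,A'$ be symmetric tensors of orders $k,k'$. Then
\begin{equation}\label{eq:herm}
\E\big[\ip A{\He_k(V^\top z)}\ip{A'}{\He_{k'}(V'^\top z)}\big]=\delta_{kk'}\,k!\,\ip A{(V^\top V')^{\otimes k}A'}.
\end{equation}
In particular, $\E\|Z_k\|_F^2\le\binom{k+r-1}{r-1}$. Noise multiplies $Z_k$ by $\rho^{1+k/2}$. Suppose that every $Z_k$ vanishes when contracted with a vector $h$. Then $\E[\phi(y)\mid\zeta]$ depends only on $P_{h^\perp}\zeta$ for all bounded $\phi$, so $h=0$ by non-redundancy.

\begin{lemma}\label{lem:finite}
There is $K$, depending only on the link, such that for each $\rho\in(0,1)$,
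\[
\sum_{k\ge1}k\rho^kF_k(a;Q)\asymp\sum_{k\le K}F_k(a;Q)\qquad\text{for all $a$ and all $0\preceq Q\preceq I$},
\]
with constants depending on $\rho$. Moreover, $F(a;I)\asymp\|a\|^2$.
\end{lemma}

\begin{proof}
Each $F_k$ is a polynomial in $(a,Q)$, and it is nonnegative on the compact set $\mathcal C=\{\|a\|\le1,\ 0\preceq Q\preceq I\}$. For complex arguments, $|F_k|\le\binom{k+r-1}{r-1}\|a\|^2\|Q\|^{k-1}$. So the series converges uniformly on a complex neighborhood of $\mathcal C$.

Fix a point of $\mathcal C$. By Lemma~\ref{lem:cartan}, the ideal generated by the germs of the $F_k$ there is generated by finitely many of them, and it contains the series. Near that point the series therefore equals $\sum_{k\le K'}g_kF_k$ with bounded $g_k$. Compactness and homogeneity in $a$ give $\sum_kk\rho^kF_k\lesssim\sum_{k\le K_\rho}F_k$ for some $K_\rho$.

Take $K=K_{1/2}$. Then $\sum_{k\le K_\rho}F_k\lesssim F\lesssim\sum_{k\le K}F_k$. The reverse inequality is trivial. Finally, $F(\cdot\,;I)$ is a quadratic form, and it is positive definite by non-redundancy.
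\end{proof}

Tensor powers preserve the order of positive semidefinite matrices. So for $0\preceq Q,Q'\preceq I$ and $\Lambda\ge1$,
\begin{equation}\label{eq:double}
Q'\preceq\Lambda Q\quad\Longrightarrow\quad F(a;Q')\lesssim\Lambda^KF(a;Q).
\end{equation}
Every state in \eqref{eq:n} has $Q\succeq d^{-1/2}I$ and a hidden $c$ with $\|a_c\|^2\ge\eps/R$. Hiding everything with weight $1$ gives a value $\gtrsim1$. Hence $1\lesssim n^*\le d^C$.

For $k\le K$, put $C_k(\tau)=k^{-k/2}\E[\mathbf 1\{y\le\tau\}\He_k(\zeta)]$, with the expectation taken in the $\eta$-noisy model.

\begin{lemma}\label{lem:thr}
Let $\tau\sim\mathcal N(0,1)$ and $k\le K$.
\begin{enumerate}
\item[(a)] The tensor $\mathbf T_k(\tau)=\E[\mathbf 1\{y\le\tau\}z^{(1)}\otimes\dots\otimes z^{(k)}\mid\tau]$ equals $V^{\otimes k}C_k(\tau)$, and $\|\mathbf T_k(\tau)\|_F\le1$.
\item[(b)] For every tensor $A$ we have $\E_\tau\ip{C_k(\tau)}A^2\asymp\E\ip{Z_k}A^2$. Moreover, $\ip{C_k(\tau)}A^2$ is at least half its mean with probability at least $c$.
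\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $z$, the mean of $\exp\sum_i(\ip{s_i}{z^{(i)}}-\|s_i\|^2/2)$ is $\exp(\ip sz-\|s\|^2/2)$, where $s=\sum_is_i/\sqrt k$. Comparing multilinear terms gives $\E[\bigotimes_iz^{(i)}\mid z]=k^{-k/2}\He_k(z)$. Also $\E[\He_k(z)\mid\zeta]=V^{\otimes k}\He_k(\zeta)$, which gives the formula. The norm bound is Bessel's inequality.

(b) Suppose $\ip{C_k(\tau)}A=0$ for almost every $\tau$. By right continuity this holds for all $\tau$, so $\ip{Z_k}A=0$ almost surely. The converse is clear. The two quadratic forms in $A$ thus have the same kernel, so they are comparable. The functions $\ip{C_k(\cdot)}A$ form a finite-dimensional space of bounded functions, on which the $L^2$ and $L^4$ norms are equivalent. The Paley--Zygmund inequality gives the last claim.
\end{proof}

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:up}}

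Each vector added to $W$ lies in one band, so $P_W$ commutes with every $P_b$. Also $\dim W\le T$. Let $\err(W)=\|P_W^\perp V\|_F^2$, which never increases.

\textbf{Step 1. The potential.} Let $M$ be the compression of $P_W$ to $\cV=\bigoplus_b\cV_b$, let $\omega=1/(nd)$, and put
\[
\Phi(W)=\log\det(M+\omega I)-\log\det(I-M+\omega I).
\]
Both $\log\det(M+\omega I)$ and $-\log\det(I-M+\omega I)$ are nondecreasing as $W$ grows, and $|\Phi|\le R\log(2/\omega)$. Say that a round $W\to W'$ makes \emph{progress} if some nonzero $u\in\cV$ satisfies one of
\begin{align}
\|P_{W'}u\|^2+\omega\|u\|^2&\ge2\big(\|P_Wu\|^2+\omega\|u\|^2\big),\label{eq:p1}\\
\|P_{W'}^\perp u\|^2+\omega\|u\|^2&\le\tfrac12\big(\|P_W^\perp u\|^2+\omega\|u\|^2\big).\label{eq:p2}
\end{align}
If $0\prec A\preceq A'$ and $u^\top A'u\ge2u^\top Au$, then $\det A'\ge2\det A$. So progress raises $\Phi$ by at least $\log2$. Steps 2 and 3 show that a round starting with $\err(W)>5\eps/4$ makes progress with conditional probability at least $cB^{-K}$.

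\textbf{Step 2. Some tensor is above its noise level.} Choose a frame that diagonalizes $M$, with eigenvalues $o_c$. Let $\delta=\eps/(4r)$ and $H=\{c:o_c\le1-\delta\}$, and put $q_c=\max(o_c,d_c^{-1/2})$ on $H$. Since $\err(W)=\sum_c(1-o_c)\|a_c\|^2$, this state has hidden mass at least $\eps$. So some $c_1\in H$ has $F(a_{c_1};Q)\ge d_{c_1}q_{c_1}/n^*$.

Expand $Q$ and apply Lemmas~\ref{lem:finite} and~\ref{lem:thr}. This gives $k\le K$ and $c_2,\dots,c_k$ such that $\mu_0(\tau)=\mathbf T_k(\tau)[e_{c_1},\dots,e_{c_k}]$ satisfies
\[
\E_\tau[\mu_0^2]\prod_{i=1}^kq_{c_i}\gtrsim\frac{d_{c_1}q_{c_1}^2}{R^Kn^*}\ge\frac1{R^Kn^*}.
\]
Call $c$ \emph{cold} if $c\in H$ and $o_c<d_c^{-1/2}$. All other indices have $o_c\ge q_c/2$. If some $c_i$ is cold, reorder the indices so that the cold ones are $c_1,\dots,c_j$ and $d_{c_1}$ is the smallest of their dimensions. If none is cold, keep the order and put $j=1$. Define
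\[
\Delta=d_{c_1}q_{c_1}\ \text{ if }j=1,\qquad\Delta=(d_{c_1}\cdots d_{c_j})^{1/2}\ \text{ if }j\ge2 .
\]
In all cases $\Delta\ge1$ and $\E_\tau[\mu_0^2]\prod_{i>j}o_{c_i}\gtrsim\Delta/(R^Kn^*)$.

With probability at least $K^{-2}B^{-K}$, the round draws this $k$, this $j$ and the bands of $c_1,\dots,c_j$. With probability at least $c$, it draws $\tau$ with $\mu_0^2\ge\E_\tau[\mu_0^2]/2$.

Write $w_i=g_i/\|g_i\|$ with $g_i\sim\mathcal N(0,P_W)$. The variables $\ip{g_i}{e_c}$ are independent, with laws $\mathcal N(0,o_c)$. So the Gaussian polynomial $\mathbf T_k(\tau)[e_{c_1},\dots,e_{c_j},g_{j+1},\dots,g_k]$ has second moment at least $\mu_0^2\prod_{i>j}o_{c_i}$. By Lemma~\ref{lem:hyper} and Paley--Zygmund, its square is at least half of this with probability at least $9^{-K}/4$. By Markov's inequality, all $\|g_i\|^2\le CT$ except with probability $9^{-K}/8$. Altogether, with probability at least $cB^{-K}$,
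\[
\mu:=\mathbf T_k(\tau)[e_{c_1},\dots,e_{c_j},w_{j+1},\dots,w_k]\quad\text{satisfies}\quad\mu^2\gtrsim\frac{\Delta}{(RT)^Kn^*}.
\]

Condition on such a draw. Put $p=d_{c_1}$ and $p'=d_{c_2}\cdots d_{c_j}$, and view $X$ as a $p\times p'$ matrix. By Lemma~\ref{lem:thr}(a), $\bar X:=\E X=P_W^\perp Y$, where $\|Y\|_F\le1$ and the columns of $Y$ lie in $\cV_{b_1}$. For $u\in\cV$ we have $\ip{e_c}{P_W^\perp u}=(1-o_c)\ip{e_c}u$. Since $c_1\in H$,
\begin{equation}\label{eq:sig}
\big(e_{c_1}^\top\bar X(e_{c_2}\otimes\dots\otimes e_{c_j})\big)^2\ge\delta^2\mu^2\ge\frac{\Lambda\Delta}N,\qquad\Lambda:=\frac{cN}{(RT)^Kn^*}.
\end{equation}
By taking $C$ in the theorem large, we can make $\Lambda$ exceed any given power of $\log(nd)$.

\textbf{Step 3a. Progress when $j=1$.} The error $\xi=\hat X_1-\bar X$ has $\E\|\xi\|^2\le p/N$ and $\E\ip\xi{e_{c_1}}^2\le1/N$. So with probability at least $1/2$, both $\|\xi\|\le2\sqrt{p/N}$ and $|\ip\xi{e_{c_1}}|\le2/\sqrt N$.

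Suppose first that $\|\bar X\|\ge8\sqrt{p/N}$. Then $\|P_{W'}^\perp Y\|\le\|\xi\|\le\|\bar X\|/4$ and $\omega\|Y\|^2\le\|\bar X\|^2/64$. So \eqref{eq:p2} holds with $u=Y$.

Otherwise $\|\hat X_1\|^2\le100p/N$, while $\ip{\hat X_1}{e_{c_1}}^2\ge\Lambda pq_{c_1}/(4N)$ by \eqref{eq:sig}. Hence $\|P_{W'}e_{c_1}\|^2\ge\Lambda q_{c_1}/400\ge2(o_{c_1}+\omega)$, and \eqref{eq:p1} holds.

\textbf{Step 3b. Progress when $j\ge2$.} Let $\sigma=\|\bar X\|\le1$. We have $p\le p'$, and \eqref{eq:sig} gives $p\le\Delta=\sqrt{pp'}\le\sigma^2N/\Lambda$. Let $\Xi_i=\hat X_i-\bar X$. We claim that for every fixed $A$ with $p'$ rows and at most $p'$ columns,
\begin{equation}\label{eq:conc}
\E\|\Xi_iA\|^2\le\frac LN\big(\|A\|_F^2+p\|A\|^2\big),\qquad L=C\log^{K+2}(nd).
\end{equation}
To see this, write $X=\mathbf 1\{y\le\tau\}\,s\,\gamma\upsilon^\top$. Here $s,\gamma,\upsilon$ are independent, $\E s^2=1$, $\E\gamma\gamma^\top\preceq I_p$ and $\E\upsilon\upsilon^\top=I_{p'}$. Therefore
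\[
\E[XAA^\top X^\top]\preceq\|A\|_F^2I,\qquad\E[A^\top X^\top XA]\preceq pA^\top A .
\]
Also $\|XA\|^2\le s^2\|\gamma\|^2\|A^\top\upsilon\|^2$. The right side is a sum of squares of Gaussian polynomials of degree $k$, and its mean is at most $p\|A\|_F^2$. By Lemma~\ref{lem:hyper} with moment order $\asymp\log(eN)$, its maximum over $N$ samples has mean $\lesssim\log^K(eN)\,p\|A\|_F^2$. Lemma~\ref{lem:tropp} and $p\le N$ now give \eqref{eq:conc}.

Write $\hat X_1\hat X_2^\top-\bar X\bar X^\top=\Xi_1\hat X_2^\top+\bar X\Xi_2^\top$. Taking $A=I$ gives $\E\|\Xi_2\|^2\le2Lp'/N$. Next take $A=\hat X_2^\top$, conditionally on the second batch, and then $A=\bar X^\top$. Both have rank at most $p$, so
\[
\E\|\hat X_1\hat X_2^\top-\bar X\bar X^\top\|^2\lesssim\frac{Lp}N\Big(\sigma^2+\frac{Lp'}N\Big)\le\sigma^4\Big(\frac L\Lambda+\frac{L^2}{\Lambda^2}\Big).
\]
Thus the error is at most $\sigma^2/10$ with probability at least $1/2$.

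On that event, the top singular triple $\hat X_1\hat X_2^\top\hat v=\hat\sigma\hat w$ has $\hat\sigma\ge0.9\sigma^2$. Put $u=Y\bar X^\top\hat v/\sigma\in\cV$, so that $\|u\|\le1$. The vector $P_W^\perp u=\bar X\bar X^\top\hat v/\sigma$ is within $\sigma/10$ of $\hat\sigma\hat w/\sigma$. Hence $\|P_W^\perp u\|\ge0.8\sigma$ and $\|P_{W'}^\perp u\|\le0.1\sigma$. Since $\omega\le1/N\le\sigma^2/100$, \eqref{eq:p2} holds.

\textbf{Step 4. Finishing the proof.} By Steps 1--3, the expected number of rounds that start with $\err(W)>5\eps/4$ is $\lesssim B^{K+1}\log(nd)$. For large $C_0$, Markov's inequality gives $\err(W)\le5\eps/4$ after $T$ rounds, with probability at least $0.995$. In that case $Q_W:=V^\top P_WV\succeq I/2$.

Let $Y_k(\tau)$ be the mean of $\hat Y_k(\tau)$, and let $M_*=\sum_k\E_\tau[Y_kY_k^\top]$. For $u\in\R^d$ and $a=V^\top P_Wu$, Lemmas~\ref{lem:finite} and~\ref{lem:thr} give $u^\top M_*u\asymp F(a;Q_W)\asymp\|a\|^2$. So $M_*$ has the same range as $P_WV$, and its $r$ nonzero eigenvalues are at least $c$. The projection $\Pi_*$ onto this range satisfies
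\[
\|\Pi_*-VV^\top\|_F^2=2r-2\,\mathrm{tr}\,Q_W=2\,\err(W)\le5\eps/2 .
\]
Finally, $\E\|\hat Y_k(\tau)-Y_k(\tau)\|_F^2\le T^K/N$ for each $\tau$, which is as small as we wish. Markov's inequality and the Davis--Kahan theorem make $\|\hat\Pi-\Pi_*\|_F\le\sqrt\eps/10$ with probability at least $0.995$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

The hypothesis implies $n,D\le n^*\le d^{O(1)}$. Put $J=\lceil C_1D\log d\rceil$, $M=2+DJ$ and $\Lambda^2=C_2M$, where $C_1,C_2$ are large constants.

\textbf{Step 1. Removing small bands.} Take a state $(e_c,H_0,q^0_c)$ with hidden mass at least $\eps$ and value at least $n^*/2$. Put $q_c=\min(1,\Lambda q_c^0)$ and $H=\{c\in H_0:d_c\ge\Lambda^2\}$. Then $q_c=1$ outside $H$, and $d_cq_c^2\ge\Lambda^2$ on $H$. By \eqref{eq:double}, the new overlap matrix $Q$ satisfies
\begin{equation}\label{eq:stable}
F(a_c;Q)\le\beta d_cq_c\quad\text{for all }c\in H_0,\qquad\text{where }\beta\asymp\Lambda^K/n^* .
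\end{equation}
Let $\mu=\sum_{c\in H}\|a_c\|^2$. If $\mu\le1/2$, then $Q\succeq I/2$, so \eqref{eq:stable} gives $\|a_c\|^2\lesssim\beta\Lambda^2$ for $c\in H_0\setminus H$. When $C$ in the theorem is large, $R\beta\Lambda^2$ is as small as we wish. So in every case $\mu\ge0.9\eps$.

\textbf{Step 2. A product prior.} For $c\in H$, choose mutually orthogonal subspaces $G_c$ of dimension $p_c=\lfloor d_c/r\rfloor$. Each lies in the band of $e_c$ and is orthogonal to all $e_{c'}$ with $c'\notin H$. This is possible because a band contains at most $r$ frame vectors. For large $C_2$,
\begin{equation}\label{eq:room}
p_cq_c^2\ge4M\qquad\text{and}\qquad p_c\ge10r/\eps .
\end{equation}
Let $u_c$ be independent uniform unit vectors in $G_c$. Put
\[
V_0=\sum_{c\notin H}e_ca_c^\top,\qquad V_u=V_0+\sum_{c\in H}u_ca_c^\top,\qquad Q_0=V_0^\top V_0 .
\]
Each $V_u$ is a band-wise rotation of $V$, so $gV_u$ has the law of $gV$. The class of degree-$D$ estimators is invariant under rotations of $z$. Conditioning on $g$, it therefore suffices to prove the bound for the prior $V_u$.

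For two points $u,u'$, let $t_c=\ip{u_c}{u'_c}$. Then
\[
V_u^\top V_{u'}=Q(t):=Q_0+\sum_{c\in H}t_ca_ca_c^\top .
\]
Subtracting a constant from the estimator, we may take the target to be $\Theta_u=V_uV_u^\top-V_0V_0^\top$. Its kernel is
\[
\ip{\Theta_u}{\Theta_{u'}}=\varphi_0(t):=\|Q(t)\|_F^2-\|Q_0\|_F^2 .
\]
Since $\mathrm{tr}(I-Q_0)=\mu$, we have
\begin{equation}\label{eq:theta}
\|\Theta_u\|_F^2=2\mu-\|I-Q_0\|_F^2\ge\max(\mu,2\mu-\mu^2)\ge1.35\eps,\qquad
\|\E\Theta\|_F^2=\sum_{c\in H}\frac{\|a_c\|^4}{p_c}\le\frac\eps{10}.
\end{equation}

\textbf{Step 3. Reduction to cumulants.} Let $\QQ$ be the product of the marginals of $X=(z,y)$. Given $u$, a sample has density $L_u=1+\ell_u$ with respect to $\QQ$, where
\[
\ell_u(X)=\sum_{k\ge1}\rho^{1+k/2}\ip{Z_k}{\He_k(V_u^\top z)}/\sqrt{k!}.
\]
Indeed, this series converges in $L^2(\QQ)$, and it reproduces the Hermite coefficients of $\E[\phi(y)\mid z]$ for every bounded $\phi$. Label noise gives $L_u\ge\eta$.

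For $S\subseteq[n]$, let $\chi_S$ be the joint cumulant, over $u$ with the samples fixed, of $\Theta_u$ and $(\ell_u(X_i))_{i\in S}$. These cumulants are determined by the standard relations
\begin{equation}\label{eq:cum}
\E_u\Big[\Theta_u\prod_{i\in I}\ell_u(X_i)\Big]=\sum_{S\subseteq I}\chi_S\ \E_u\prod_{i\in I\setminus S}\ell_u(X_i),\qquad I\subseteq[n].
\end{equation}
Each $\chi_S$ depends only on $(X_i)_{i\in S}$, and has $\QQ$-mean zero in each of these samples. Write $\chi_l=\chi_{[l]}$. Summing \eqref{eq:cum} over $I$ gives
\begin{equation}\label{eq:cum2}
\E_u\Big[\Theta_u\prod_{i\le n}L_u(X_i)\Big]=\sum_{S\subseteq[n]}\chi_S\ \E_u\prod_{i\notin S}L_u(X_i).
\end{equation}

Define $\Xi=\sum_{|S|\le D}\chi_S\big/\prod_{i\in S}L_u(X_i)$. Let $f_I$ depend only on the samples in $I$, where $|I|\le D$. It lies in $L^2(\QQ^n)$ because $L_u\ge\eta$. Integrate \eqref{eq:cum2} against $f_I$ under $\QQ^n$. The terms with $S\not\subseteq I$ vanish, so the sum may be restricted to $|S|\le D$. Hence $\E\ip f\Theta=\E\ip f\Xi$ for every $f$ of degree $D$. It follows that
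\[
\E\|f-\Theta\|_F^2=\E\|f-\Xi\|_F^2+\E\|\Theta\|_F^2-\E\|\Xi\|_F^2\ge1.35\eps-\E\|\Xi\|_F^2 .
\]
Given $u$, the summand of $\Xi$ indexed by $S$ has mean zero in each $X_i$ with $i\in S$. So the summands are orthogonal, and $L_u\ge\eta$ gives
\begin{equation}\label{eq:xi}
\E\|\Xi\|_F^2\le\sum_{l=0}^D\binom nl\eta^{-l}\|\chi_l\|^2_{L^2(\QQ^l)} .
\end{equation}
It remains to bound this sum by $0.3\eps$. By \eqref{eq:theta}, the term $l=0$ is at most $\eps/10$.

Let $\bar\ell_u$ be the sum of the first $J$ terms of $\ell_u$, and let $\bar\chi_l$ be the corresponding cumulants. We have $\|\ell_u\|\le C$ and $\|\ell_u-\bar\ell_u\|\le C\rho^{J/4}$. In the expansion of a cumulant of $l+1$ variables in moments, the absolute coefficients sum to at most $(l+1)^{l+1}$. Hence $\|\chi_l-\bar\chi_l\|\le(l+1)^{l+2}C^l\rho^{J/4}$. For large $C_1$, the part of \eqref{eq:xi} with $l\ge1$ is therefore at most
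\begin{equation}\label{eq:rest}
\frac\eps{10}+2\sum_{l=1}^D\binom nl\eta^{-l}\|\bar\chi_l\|^2 .
\end{equation}
By \eqref{eq:herm},
\[
\ip{\bar\ell_u}{\bar\ell_{u'}}=\psi(t):=\sum_{k\le J}\rho^{k+2}\,\E\ip{Z_k}{Q(t)^{\otimes k}Z_k}.
\]
This polynomial has nonnegative coefficients. Lemma~\ref{lem:finite} and \eqref{eq:stable} give $\partial_c\psi(q)\lesssim\beta p_cq_c$.

\textbf{Step 4. Integration by parts.} Let $\nabla_c$ and $\Delta_c$ be the gradient and Laplacian on the $c$-th sphere, and let $\mathcal L=-\sum_c\Delta_c/p_c$. For a Hilbert-valued polynomial $\Gamma$ of $u$, let $\tilde\Gamma$ be the mean-zero polynomial with $\mathcal L\tilde\Gamma=\Gamma-\E\Gamma$. Define
\[
\Gamma_0=\Theta,\qquad\Gamma_{l+1}(X_1,\dots,X_{l+1})=\sum_c\frac1{p_c}\ip{\nabla_c\tilde\Gamma_l(X_1,\dots,X_l)}{\nabla_c\bar\ell(X_{l+1})},
\]
where the bracket contracts the tangent index only. For any polynomial $P$,
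\[
\E_u[\Gamma P]=\E_u\Gamma\,\E_uP+\sum_cp_c^{-1}\E_u\ip{\nabla_c\tilde\Gamma}{\nabla_cP}.
\]
Apply this with $\Gamma=\Theta$ and $P=\prod_{i\in I}\bar\ell(X_i)$, expand $\nabla_cP$ by the product rule, and repeat on each resulting term. The outcome has the form \eqref{eq:cum}. It identifies $\bar\chi_l$ as the sum of $\E_u\Gamma_l$ over the $l!$ orderings of the samples. So $\|\bar\chi_l\|\le l!\,\|\E_u\Gamma_l\|$.

\textbf{Step 5. A recursion for kernels.} For $\varphi=\sum_\alpha\varphi_\alpha t^\alpha$, let $\|\varphi\|_q=\sum_\alpha|\varphi_\alpha|q^\alpha$. Let $|\varphi|_q$ be the same sum without $\alpha=0$. The norm $\|\cdot\|_q$ is submultiplicative, and $\|\partial_c\varphi\|_q\le M|\varphi|_q/q_c$ when $\deg\varphi\le M$. We claim that for $l\le D$ there is a polynomial $\varphi_l$ with
\begin{equation}\label{eq:ind}
\ip{\Gamma_l(u)}{\Gamma_l(u')}=\varphi_l(t),\qquad\deg\varphi_l\le2+lJ,\qquad\|\varphi_l\|_q\le r(CR^2M^2\beta)^l .
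\end{equation}
This holds for $l=0$, since $\varphi_0$ has nonnegative coefficients with sum at most $r$.

On functions of $t$, the operator $\mathcal L$ acts in the same way in $u$ and in $u'$, namely by
\[
\mathsf Lt^\alpha=\lambda_\alpha t^\alpha-\sum_c\frac{\alpha_c(\alpha_c-1)}{p_c}\,\frac{t^\alpha}{t_c^2},\qquad\lambda_\alpha=\sum_c\frac{\alpha_c(\alpha_c+p_c-2)}{p_c}\ge\frac{|\alpha|}2 .
\]
For $|\alpha|\le M$, \eqref{eq:room} bounds the norm of the subtracted sum by $|\alpha|q^\alpha/4\le\lambda_\alpha q^\alpha/2$. So $|\mathsf L\varphi|_q\ge|\varphi|_q/4$. For each degree bound up to $M$, the operator $\mathsf L$ is thus invertible on polynomials modulo constants. The kernel of $\tilde\Gamma_l$ is therefore $\tilde\varphi=\mathsf L^{-2}\varphi_l+\text{const}$, and $|\tilde\varphi|_q\le16\|\varphi_l\|_q$.

Let $T_c=P_{G_c}-u_cu_c^\top$, and let $T'_c$ and $\nabla'_c$ refer to $u'$. For any function $\varphi$ of $t$,
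\[
\nabla_c\nabla'_{c'}\varphi=\delta_{cc'}\,\partial_c\varphi\ T_cT_c'+\partial_c\partial_{c'}\varphi\ (T_cu_c')(T'_{c'}u_{c'})^\top .
\]
Moreover, $\|T_cT_c'\|_F^2=p_c-2+t_c^2$, $\ u_c'^\top T_cT_c'u_c=-t_c(1-t_c^2)$ and $\|T_cu_c'\|^2=1-t_c^2$. The kernel of $\Gamma_{l+1}$ is $\sum_{c,c'}\ip{\nabla_c\nabla'_{c'}\tilde\varphi}{\nabla_c\nabla'_{c'}\psi}/(p_cp_{c'})$, that is,
\begin{align*}
\varphi_{l+1}={}&\sum_c\frac{p_c-2+t_c^2}{p_c^2}\,\partial_c\tilde\varphi\,\partial_c\psi
-\sum_c\frac{t_c(1-t_c^2)}{p_c^2}\big(\partial_c\tilde\varphi\,\partial_c^2\psi+\partial_c^2\tilde\varphi\,\partial_c\psi\big)\\
&+\sum_{c,c'}\frac{(1-t_c^2)(1-t_{c'}^2)}{p_cp_{c'}}\,\partial_c\partial_{c'}\tilde\varphi\ \partial_c\partial_{c'}\psi .
\end{align*}
The degree grows by at most $J$. We have $\|\partial_c\psi\|_q\lesssim\beta p_cq_c$, and hence $\|\partial_{c'}\partial_c\psi\|_q\lesssim M\beta p_cq_c/q_{c'}$. The individual terms of the three sums therefore have norms at most $C\beta|\tilde\varphi|_q$ times, respectively,
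\[
M,\qquad\frac{M^2}{p_c},\qquad\frac{M^3}{p_{c'}q_{c'}^2}.
\]
By \eqref{eq:room}, each of these is at most $M^2$. This proves \eqref{eq:ind}.

For independent $u,u'$ and $|\alpha|\le M$, we have $|\E t^\alpha|\le\prod_c(\alpha_c/p_c)^{\alpha_c/2}\le q^\alpha$. So $\|\E\Gamma_l\|^2=\E\varphi_l(t)\le\|\varphi_l\|_q$. Since $\binom nl(l!)^2\le(nD)^l$, the second term of \eqref{eq:rest} is at most
\[
2r\sum_{l\ge1}(CnDR^2M^2\beta)^l .
\]
This is at most $\eps/10$ when the constant in the theorem is large. Hence $\E\|\Xi\|_F^2\le0.3\eps$. \qed

\section{Proofs of Section \ref{sec:imp}}

\subsection{Preliminary lemmas on Hessians}\label{app:hess}

For a family $\mathcal F$ of homogeneous polynomials on a Euclidean space $E$, let $\mathcal N(s)=\bigcap_{p\in\mathcal F}\ker\nabla^2p(s)$. Call $s$ \emph{regular} for $\mathcal F$ if $\dim\mathcal N(s)$ is minimal. The non-regular points are the common zeros of some homogeneous minors, not all of which vanish identically. In particular, the regular points form an open set of full measure. The first half of the next proof is the classical argument that a gradient map of constant rank has affine fibers; see \cite{HN59}.

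\begin{lemma}\label{lem:hesse}
Let $s_0$ be regular, and let $\cK+\cH=E$. If $\cH\subseteq\mathcal N(s)$ for all $s\in s_0+\cK$, then $\cH\subseteq\mathcal N(s)$ for all $s\in E$.
\end{lemma}

\begin{proof}
Near $s_0$, the space $\mathcal N$ has constant dimension and is cut out by finitely many members of $\mathcal F$. So the projection $\Pi(s)$ onto it is smooth. Let $X,Y$ be smooth sections of $\mathcal N$, and let $w\in E$. Differentiating $\nabla^2p[X,Y]=0$ along $w$ gives $\nabla^3p[X,Y,w]=0$. Differentiating $\nabla^2p[Y,w]=0$ along $X$ then gives $\nabla^2p[\partial_XY,w]=0$, so $\partial_XY\in\mathcal N$. Hence $(I-\Pi)\partial_X\Pi=0$. The matrix $\partial_X\Pi$ is symmetric and $\Pi(\partial_X\Pi)\Pi=0$, so $\partial_X\Pi=0$.

Take $s_1\in s_0+\cK$ near $s_0$, and a small $h\in\cH$. The projection $\Pi$ is constant along the solution of $\dot s=\Pi(s)h$ started at $s_1$. That solution is thus $s_1+th$, and $\cH\subseteq\mathcal N(s_1+h)$. The points $s_1+h$ fill a neighborhood of $s_0$. So for $h'\in\cH$, the polynomial map $s\mapsto\nabla^2p(s)h'$ vanishes identically.
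\end{proof}

\begin{lemma}\label{lem:generic}
If $\cK$ contains a point regular for $\cP$, $\cH\ne\{0\}$ and $\cK+\cH=\R^r$, then $k(\cH\mid\cK)\le2$.
\end{lemma}

\begin{proof}
Otherwise, for $h,h'\in\cH$ and $p\in\cP$, both $\partial_hp$ and $\partial_{h'}\partial_hp$ vanish on $\cK$. Differentiating the first along $\cK$ shows that $\nabla^2p\,h=0$ on $\cK$. By Lemma~\ref{lem:hesse}, this holds everywhere. So $\partial_hp$ is constant, and it vanishes at $0$. This contradicts non-redundancy.
\end{proof}

The flag of \cite{DLB25} can be described as follows. Let $S_0=\{0\}$. Given $S_l\ne\R^r$, put $k_l=k(S_l)$, which is finite by non-redundancy. Let $\cP_l$ be the family of forms $\pi(w)=\nabla^{k_l}p(s)[w^{\otimes k_l}]$ on $S_l^\perp$, with $p\in\cP$ and $s\in S_l$. Define
\[
S_{l+1}^\perp=\{h\in S_l^\perp:\partial_h\pi\equiv0\text{ for all }\pi\in\cP_l\}.
\]
The flag increases strictly until it reaches $\R^r$.

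For $S\ne\R^r$, let $S_l$ be the last member of the flag contained in $S$. Then
\begin{equation}\label{eq:flag}
\partial_h\pi\not\equiv0\quad\text{for some }h\in S^\perp\text{ and }\pi\in\cP_l .
\end{equation}
Split the arguments of $\nabla^{k_l}p(s)$ between $S$ and $S^\perp$. Some entry with an argument in $S^\perp$ is nonzero, so $k(S)\le k_l$. Thus $k^*=\max_lk_l$, which is the definition in \cite{DLB25}.

Call $v$ \emph{generic} if it is regular for $\cP$ and each $P_{S_l}^\perp v$ is regular for $\cP_l$. This holds outside the zero set of a nonzero homogeneous polynomial.

\begin{lemma}\label{lem:order}
Let $v$ be generic and $S\ne\R^r$. Then $\partial_v^i\partial_{h_1}\cdots\partial_{h_j}p(s)\ne0$ for some $i\le(k^*-2)_+$, $j\in\{1,2\}$, $h_1,\dots,h_j\in S^\perp$, $p\in\cP$ and $s\in S$.
\end{lemma}

\begin{proof}
Suppose not, and take $l$ as in \eqref{eq:flag}. If $k_l=1$, the case $i=0$, $j=1$ contradicts \eqref{eq:flag}. So let $k_l\ge2$.

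For $h\in S^\perp$, $w\in\R^r$ and $i\le k_l-2$, the function $\partial_v^i\partial_w\partial_hp$ vanishes on $S$. For $w\in S^\perp$ this is the case $j=2$. For $w\in S$ it follows by differentiating the case $j=1$. Further derivatives along $S$ also vanish. Hence $\partial_x^{k_l-2}\partial_w\partial_hp=0$ on $S$ for every $x\in S+\R v$.

This says that $\nabla^2\pi(x)h=0$ for all $\pi\in\cP_l$ and all $x\in P_{S_l}^\perp v+(S\cap S_l^\perp)$. Apply Lemma~\ref{lem:hesse} in $S_l^\perp$, with $\cK=S\cap S_l^\perp$ and $\cH=S^\perp$. It gives $\nabla^2\pi\,h\equiv0$. By Euler's identity $\partial_h\pi\equiv0$, which contradicts \eqref{eq:flag}.
\end{proof}

\subsection{Preliminary lemmas on states}

Lower bounds on $n^*$ will come from the following estimate. If $a\in\cH$, $\|a\|\le1$ and $Q\preceq P_\cK+CqP_\cH$ with $q\le1$, then
\begin{equation}\label{eq:force}
F(a;Q)\lesssim q^{k(\cH\mid\cK)-1}.
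\end{equation}
To prove it, apply Lemma~\ref{lem:finite} and expand the tensor powers of $P_\cK+CqP_\cH$. The terms with fewer than $k(\cH\mid\cK)$ arguments in $\cH$ vanish by Definition~\ref{def:leap}.

Upper bounds will come from compactness. Consider a sequence of instances with $B$ bounded, together with states of hidden mass at least $\eps$ and values $\nu$. Pass to a subsequence on which the frame indices, their bands and the set $H$ are constant, and $a_c\to\bar a_c$. Put
\[
\cH=\mathrm{span}\{\bar a_c:c\in H\}\ne\{0\},\qquad\cK=\mathrm{span}\{\bar a_c:c\notin H\}.
\]
Then $\cK+\cH=\R^r$. The limits $\bar A_b=\sum_{e_c\in E_b}\bar a_c\bar a_c^\top$ satisfy
\begin{equation}\label{eq:krylov}
\bar A_b\,\cH^\perp\subseteq\cK .
\end{equation}

\begin{lemma}\label{lem:limit}
Let $j\ge1$, $h_1,\dots,h_j\in\cH$ and $p\in\cP$. If $\nu/d^{(j\vee2)/2}\to\infty$, then $\partial_{h_1}\cdots\partial_{h_j}p=0$ on $\cK$. In the spiked model, if $\nu m^{2i}/d^{(j\vee2)/2}\to\infty$, then $\partial_v^i\partial_{h_1}\cdots\partial_{h_j}p=0$ on $\cK$.
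\end{lemma}

\begin{proof}
We treat both claims together, with $i=0$ for the first. Let $p$ have degree $k\ge i+j$; otherwise there is nothing to prove. Take $c_1,\dots,c_j\in H$ with $q_{c_1}$ smallest, and take $k-i-j$ indices $c'\notin H$. In the spiked model with $m>0$, the frame contains $\pm\theta$, which has weight $1$ and latent vector $\pm mv$. Keeping one term in the expansion of $F_k$ and using Cauchy--Schwarz gives
\[
\nabla^kp[a_{c_1},\dots,a_{c_j},v^{\otimes i},(a_{c'})]^2\ m^{2i}q_{c_2}\cdots q_{c_j}\le C_pF(a_{c_1};Q)\le C_p\,d\,q_{c_1}/\nu .
\]
All weights lie in $[d^{-1/2},1]$ and $q_{c_1}$ is smallest, so $dq_{c_1}/(q_{c_2}\cdots q_{c_j})\le d^{(j\vee2)/2}$. The tensor entry therefore tends to zero. Multilinearity finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spike}}

Let $v$ be generic, $k=k^*\vee2$ and $n_0=d\min\{\sqrt d,m^{-2}\}^{k-2}$.

\textbf{Upper bound.} Suppose it fails. Then there is a sequence as above with $\nu/n_0\to\infty$ and $m\to\bar m$.

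If $\bar m>0$, Lemma~\ref{lem:limit} applies for $j\le2$ and every $i$. By Taylor's formula, $k(\cH\mid\cK+\R v)>2$. This contradicts Lemma~\ref{lem:generic}.

If $\bar m=0$, the $r$ vectors $\bar a_c$ from the band $\theta^\perp$ satisfy $\sum\bar a_c\bar a_c^\top=I$. They form an orthonormal basis, so $\cH=\cK^\perp$. Along a further subsequence, one of two cases holds. If $m^{-2}\ge\sqrt d$, then Lemma~\ref{lem:limit} gives $k(\cK)>k$, which is impossible. If $m^{-2}<\sqrt d$, then Lemma~\ref{lem:limit} applies for $j\le2$ and $i\le k-2$, which contradicts Lemma~\ref{lem:order}.

\textbf{Lower bound.} Hide all frame vectors in $\theta^\perp$, with weight $1$. The hidden mass is $r-m^2\ge1/2$, so $n^*\gtrsim d$. This settles the cases $k=2$ and $m>1/2$.

Otherwise, take $S$ with $k(S)=k^*$. Choose a frame containing a basis of $P_{\theta^\perp}VS$. Hide the remaining frame vectors in $\theta^\perp$, with weight $q=\max(m^2,(d-1)^{-1/2})$. They are orthogonal to $VS$, so their $a_c$ lie in $S^\perp$. Moreover,
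\[
\sum_{c\notin H}a_ca_c^\top=V^\top P_{\R\theta+VS}V=P_S+a'a'^\top,\qquad a'=\frac{mP_S^\perp v}{\sqrt{1-m^2\|P_Sv\|^2}} .
\]
Since $\|a'\|^2\le2m^2\le1/2$, the hidden mass is at least $1/2$ and $Q\preceq P_S+3qP_S^\perp$. By \eqref{eq:force}, the value is $\gtrsim dq^{2-k^*}\asymp n_0$. \qed

For the parity example after the theorem, use the same construction with $S=\R v$. Then $a'=0$ and $k(S)=r-1$, so one may take $q=(d-1)^{-1/2}$.

\subsection{Proof of Theorem \ref{thm:bulk}}

\textbf{Upper bound in (i).} Fix a unit vector $s\in S_1$. The map $G\mapsto G^{-1}s$ is a submersion, so $G^{-1}s$ is regular for $\cP$ for almost every $G$. Choose $\delta$ so that every point of the closed $\delta$-ball around it is regular. Since $V^\top\Sigma^{-1}V=G^{-1}$, we have $\|\sum_bb\delta A_b-G^{-1}\|\le\delta$.

Suppose there is a sequence of states with $\nu/d^{(k_0\vee2)/2}\to\infty$. Lemma~\ref{lem:limit} gives $k(\cH\mid\cK)>k_0\vee2$. Let $p\in\cP$ have degree $k_0$. Because $\cK+\cH=\R^r$, the tensor $\nabla^{k_0}p$ vanishes whenever one of its arguments lies in $\cH$. Hence $\cH\subseteq S_1^\perp$, and so $s\in\cH^\perp$. By \eqref{eq:krylov}, $\cK$ contains the regular point $\sum_bb\delta\bar A_bs$. This contradicts Lemma~\ref{lem:generic}.

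\textbf{Upper bound in (ii).} Suppose $\nu/d^{(k_A\vee2)/2}\to\infty$, and put $S=\cH^\perp$. By \eqref{eq:krylov} and Lemma~\ref{lem:limit},
\[
k\Big(S^\perp\,\Big|\,\sum_bA_bS\Big)\ge k(\cH\mid\cK)>k_A,
\]
which contradicts the definition of $k_A$.

\textbf{Lower bounds.} Hiding everything with weight $1$ gives $n^*\gtrsim d$. Next let $S\ne\R^r$ and $S^+=\sum_bA_bS$. Choose a frame containing a basis of each $P_bVS$, and hide all other vectors, with weights $d_c^{-1/2}$. The hidden $a_c$ lie in $S^\perp$, and the others lie in $S^+$. So $Q\preceq P_{S^+}+Cd^{-1/2}P_S^\perp$, and by \eqref{eq:force} the value is $\gtrsim d^{k(S^\perp\mid S^+)/2}$.

In (ii), the first band contains a hidden vector, so the hidden mass is at least $\lambda_{\min}(A_1)\ge\eps$. In (i), take $S=\{0\}$, for which the hidden mass is $r$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Chapter II]{GR65}}]\label{lem:cartan}
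The ring of germs of holomorphic functions at a point of $\mathbb C^p$ is Noetherian. Its ideals are closed in the following sense. If holomorphic functions converge uniformly on a neighborhood of the point and their germs lie in an ideal, then so does the germ of the limit.
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.10]{Jan97}}]\label{lem:hyper}
A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$ for all $p\ge2$.
\end{lemma}

\begin{lemma}[{\cite{Tro16}}]\label{lem:tropp}
Let $Z=\sum_iS_i$ be a sum of independent centered $p\times p'$ random matrices, and let $\lambda=4(1+2\lceil\log(p+p')\rceil)$. Then
\[
\big(\E\|Z\|^2\big)^{1/2}\le\big(\lambda\max\{\|\E ZZ^\top\|,\|\E Z^\top Z\|\}\big)^{1/2}+\lambda\big(\E\max_i\|S_i\|^2\big)^{1/2}.
\]
\end{lemma}

\end{document}
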